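# Best Feasible Prompt Identification Reduces to Single-objective Selection on Sub-pools under Any Shared Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective prompt selection methods share information across prompts through nonlinear reward models, but the guarantee known for best feasible prompt identification with shared features assumes linear rewards. We give a reduction that applies to every function class, with Gaussian noise or with bounded scores after randomized rounding. Suppose that, for each of $m$ objectives, $b_j$ evaluations inside any sub-pool of the $K$ candidates suffice to identify its best prompt when that prompt leads by more than $\varepsilon$. Then $\widetilde O(\sum_j b_j+m/\varepsilon^2)$ evaluations find a prompt that is $3\varepsilon$-feasible and $3\varepsilon$-optimal. The hidden factors are logarithmic and do not depend on the size or entropy of the classes. If the worst prompt of a sub-pool can also be identified, then all mean scores, and hence an approximate Pareto set, can be learned at $1/\varepsilon$ times the corresponding cost. Both bounds are tight up to logarithms in the worst case over classes. We also bound the single-objective budget from both sides by a combinatorial parameter. It follows that, for a fixed class and a fixed number of objectives, the worst-case constrained budget is either polylogarithmic in $K$ at every tolerance or grows at least linearly at some tolerance. The results concern evaluations; the reduction may take exponential computation.

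## 1 Introduction

A prompt is usually judged on several criteria, and every evaluation costs a call to a language model. Li et al. (2026) formulate this as a pure-exploration bandit problem with two targets, the best feasible prompt and the Pareto set. Their algorithms, GenSec and GenPSI, fit a shared model $g_\theta$ to the evaluations and eliminate prompts in rounds. Their experiments take $g_\theta$ to be a neural network. Their theorem covers one constraint and a linear $g_\theta$.

This leaves a basic question: *if a shared structure makes each objective cheap to optimize on its own, does it also make the multi-objective problem cheap?*

In the linear case, optimal design estimates every reward at once, and either target can be read from the estimates. In general, a class can be easy to optimize and hard to estimate. Nor is it enough to ask for the winners of various subsets. Even with exact best-arm and value oracles for two binary objectives, finding an arm that scores one on both takes $\Omega(K/\log K)$ calls in the worst case. This follows from the lower bound for set disjointness (Kalyanasundaram & Schnitger, 1992).

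We show that the existence of a cheap single-objective algorithm on every sub-pool is nevertheless sufficient. Our contributions are as follows.

- **A reduction for best feasible identification.** For arbitrary classes, the budget is at most the sum of the single-objective budgets plus $m/\varepsilon^2$, up to logarithms and a factor three in the tolerance (Theorem 1). The main tool converts an algorithm that only finds a winner into confidence sets for all prompts, most of which were never evaluated.
- **The cost of the Pareto set.** With selectors for the worst prompt as well, a further factor $1/\varepsilon$ suffices (Theorem 2). In the worst case, both the additional selectors and this factor are needed (Theorem 3).
- **When shared structure helps.** A one-sided combinatorial parameter $s$ places the single-objective budget between $\Omega(s)$ and $\widetilde O(s^2+s/\varepsilon^2)$, with no entropy assumption (Theorem 4). This identifies the classes that keep the polylogarithmic dependence on $K$ of the linear case.

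## 2 Related Works

**Multi-objective bandits.** Best feasible arm identification has been studied for unstructured arms (Katz-Samuels & Scott, 2019; Faizal & Nair, 2022) and linear rewards (Bian & Tan, 2025; Li et al., 2026). Pareto set identification has been studied for unstructured arms (Auer et al., 2016; Kone et al., 2024), linear rewards (Kone et al., 2025) and Gaussian processes (Zuluaga et al., 2016). Our outer loop follows GenSec and Sequential Halving (Karnin et al., 2013). *These analyses rely on confidence bounds for a particular model, whereas we derive confidence bounds from any selection algorithm.*

**General function classes.** Upper bounds through the eluder dimension (Russo & Van Roy, 2013) or the decision-estimation coefficient (Foster et al., 2021) include an estimation term, such as a log covering number. Hanneke & Wang (2024) characterize learnability under arbitrary noise, with an exponential gap between their query bounds. Brukhim et al. (2025) show that no combinatorial dimension characterizes bandit learnability on a fixed arm set. Their argument adds an informative arm, which a sub-pool can omit, so it does not apply here. Balagopalan et al. (2026) reduce fixed-budget to fixed-confidence identification for general structures. *We know of no earlier reduction from several objectives to one for general classes.*

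**Techniques.** We compare a short record of a run on a random set with the record obtained after adding one element. This idea comes from work on instance compression (Drucker, 2015; Dell, 2016) and is close to conditional mutual information arguments (Steinke & Zakynthinou, 2020). Our entropy step is that of Impagliazzo et al. (2014). The parameter in Theorem 4 is a one-sided, scale-sensitive relative of the star number (Hanneke & Yang, 2015), and its upper bound uses the leave-one-out argument of Kane et al. (2017).

## 3 Multi-objective Prompt Selection

Let $\mathcal X$ be a set of $K\ge2$ prompts, also called arms. A *pool* is a nonempty subset of $\mathcal X$. Objective $j\in[m]$ has an unknown mean function $\mu_j$ in a known class $\mathcal F_j\subseteq[0,1]^{\mathcal X}$. For a model $\mu(x)=g_\theta(\phi(x))$, take $\mathcal F_j$ to be the set of $j$-th coordinates as $\theta$ varies. We make no assumption on the classes.

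**Evaluations.** Pulling $x$ returns a vector whose $j$-th coordinate has law $P_{\mu_j(x)}$. Different pulls are independent, but the coordinates of one pull may be dependent. The family $(P_a)_{a\in[0,1]}$ is known. Each $P_a$ has mean $a$ and is $1$-sub-Gaussian, and

$$\mathrm{KL}(P_a\|P_c)\le2(a-c)^2.\tag{1}$$

Unit-variance Gaussians satisfy these conditions. So do arbitrary scores $z\in[0,1]$, once $z$ is replaced by $3/2$ with probability $(1+2z)/4$ and by $-1/2$ otherwise. This rounding preserves the mean and gives (1) with constant $4/3$.

**Best feasible prompt identification.** Given thresholds $\tau_2,\dots,\tau_m$, let $x^\star$ maximize $\mu_1$ subject to $\mu_j\ge\tau_j$ for all $j\ge2$. We assume that a feasible prompt exists. A prompt $\hat x$ is *$\alpha$-correct* if

$$\mu_1(\hat x)\ge\mu_1(x^\star)-\alpha\qquad\text{and}\qquad\mu_j(\hat x)\ge\tau_j-\alpha\quad(j\ge2).$$

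**Pareto prompt set identification.** A set is *$\alpha$-correct* if it contains every Pareto-optimal prompt and contains no prompt that another exceeds by more than $\alpha$ in every objective.

**Fixed budget.** All bounds on the number of pulls hold on every run. We take $\varepsilon,\delta\in(0,1/2]$, let $C$ denote universal constants, and write

$$\Lambda=\log^3(2K)\,\log^2(2/\varepsilon)\,\log^2\frac{mK}{\varepsilon\delta}.$$

We have not optimized constants or logarithms.

## 4 Measuring Shared Structure by Single-objective Selection

An arm $x$ *leads* a pool $S$ under $f$ if $f(x)>f(y)+\varepsilon$ for every other $y\in S$.

**Definition 1 (Selector budget).** Let $b^+(\mathcal F,\varepsilon)$ be the least integer $b$ such that every pool $S$ has a randomized algorithm, called a *selector*, with two properties:

- Whatever it observes, it makes at most $b$ scalar pulls, all in $S$, and returns an arm of $S$.
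- If the mean function lies in $\mathcal F$ and some arm leads $S$, it returns that arm with probability at least $2/3$.

Define $b^-(\mathcal F,\varepsilon)$ in the same way for an arm that is below all others by more than $\varepsilon$. Write $b_j^\pm=b^\pm(\mathcal F_j,\varepsilon)$.

A selector need not estimate or certify anything, and it may behave arbitrarily when there is no leader. Some requirement on sub-pools is unavoidable. Adding an arm whose value is always one makes selection on $\mathcal X$ trivial, but a constraint can rule that arm out.

For $d$-dimensional linear classes, G-optimal design gives $b^\pm=\widetilde O(d/\varepsilon^2)$. For a different example, take all quasi-convex functions along a known ordering of the prompts. The leader of a pool is one of its two endpoints, so $b^+=O(\varepsilon^{-2})$. This class contains the constant one and every function obtained from it by zeroing one arm. Its eluder dimension is therefore of order $K$.

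## 5 Best Feasible Prompt Identification

### 5.1 General Framework

We retain elimination in rounds and replace the fitted model by confidence sets built from tests.

The *scales* are the numbers $\Delta=2^k\varepsilon\le1$ with integer $k\ge0$. There are $\ell\le\log_2(2/\varepsilon)$ of them. A *test* $T=(j,\pm,u,\Delta)$ consists of an objective, a sign, a center $u\in[0,1]$ and a scale. For the sign $+$, its two windows are

$$G_T=[u-5\Delta,\,u-\Delta],\qquad E_T=[u+\Delta,\,u+5\Delta].$$

For the sign $-$, the windows are exchanged. The test tries to exclude the values in $E_T$ at those arms whose mean lies in $G_T$. We say that $T$ *separates* $(a,c)$ if $a\in G_T$ and $c\in E_T$. Set

$$b_T=63\,b_j^\pm,\qquad w_T=b_T+\Delta^{-2},\qquad w(\mathcal T)=\sum_{T\in\mathcal T}w_T .$$

**Lemma 1 (Selection implies certification).** Given a pool $A$, a finite nonempty family $\mathcal T$ of tests and a level $\delta$, the procedure Replay of Appendix A.1 uses at most

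$$C\,\ell\,w(\mathcal T)\log^2(2K)\log(K|\mathcal T|/\delta)$$

pulls and returns sets $I_j(x)\subseteq[0,1]$ for all $x\in A$ and $j\in[m]$. For every instance there is a set $A^\circ\subseteq A$ with $|A^\circ|\le|A|/4$ such that, with probability at least $1-\delta$:

(a) $\mu_j(x)\in I_j(x)$ for all $x\in A$ and all $j$.

(b) If $x\in A\setminus A^\circ$ and a test in $\mathcal T$ on objective $j$ separates $(\mu_j(x),c)$, then $c\notin I_j(x)$.

For an empty family, Replay returns $I_j(x)=[0,1]$ without pulling.

> **Algorithm 1: Successive elimination with replayed selectors**
>
> Set $A_0=\mathcal X$, $R=\lfloor\log_2K\rfloor+1$ and $n_1=\lceil4\log(4R/\delta)\rceil$. For $r=1,\dots,R$, while $A_{r-1}\ne\emptyset$:
>
> 1. **Sampling.** Draw $n_1$ arms independently and uniformly from $A_{r-1}$. For each draw, compute an estimate $\hat\mu$ from $\lceil8\varepsilon^{-2}\log(8mn_1R/\delta)\rceil$ fresh pulls.
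> 2. **Incumbent.** A draw *passes* if $\hat\mu_j\ge\tau_j-5\varepsilon/2$ for all $j\ge2$. Let $\hat x$ be the passing draw, from any round so far, with the largest primary estimate $v$. Set $\tau_1=v+5\varepsilon/2$. Until a draw passes, objective 1 has no threshold.
> 3. **Certification.** Run Replay on $A_{r-1}$ at level $\delta/(2R)$. Use the tests $(j,+,\tau_j-\Delta,\Delta)$ and $(j,+,\tau_j+\Delta,\Delta)$ for every scale and every objective with a threshold. Omit centers outside $[0,1]$.
> 4. **Elimination.** Keep $x$ in $A_r$ if $I_j(x)$ meets $[\tau_j,\infty)$ for every objective with a threshold.
>
> Output $\hat x$, or any arm if no draw has passed.

### 5.2 Theoretical Analysis with General Reward Functions

**Theorem 1.** Under the evaluation model of Section 3, for any classes $\mathcal F_1,\dots,\mathcal F_m$, Algorithm 1 returns a $3\varepsilon$-correct prompt with probability at least $1-\delta$. It uses at most $C\Lambda H^+$ pulls, where

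$$H^+=\sum_{j=1}^m\bigl(b_j^++\varepsilon^{-2}\bigr).$$

The theorem applies to every pool, because restricting the classes cannot increase $b_j^+$.

There is a converse for each class. Let all objectives have the same class $\mathcal F$. Let $B_{\rm feas}(\alpha)$ be the least budget that gives an $\alpha$-correct prompt with probability $2/3$ on every pool and for all thresholds. Setting the thresholds to zero and simulating the other objectives turns any such algorithm into a selector. Hence, with $\delta=1/3$ in $\Lambda$,

$$b^+(\mathcal F,\varepsilon)\le B_{\rm feas}(\varepsilon),\qquad B_{\rm feas}(3\varepsilon)\le C\Lambda m\bigl(b^+(\mathcal F,\varepsilon)+\varepsilon^{-2}\bigr).\tag{2}$$

For fixed $m$, the two problems thus have the same budget for every class, up to logarithms, the tolerance and an additive $\varepsilon^{-2}$.

**Corollary 1 (Exact identification).** Suppose every $x\ne x^\star$ is suboptimal or violates a constraint by more than $3\varepsilon$. Let $B_0$ be the budget bound of Theorem 1 at $\delta=1/4$. With total budget $B$, a plurality vote among $\lfloor B/B_0\rfloor$ independent runs returns $x^\star$ except with probability at most $\exp(-\lfloor B/B_0\rfloor/8)$.

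This follows from Hoeffding's inequality, since $x^\star$ is the only $3\varepsilon$-correct prompt. It gives the exponential decay proved by Li et al. (2026) for any class and any number of constraints, and it needs no feasibility margin at $x^\star$. Unlike their linear algorithm, ours takes $\varepsilon$ as an input.

**Proof sketch of Theorem 1.**

- **Step 1.** Evaluate a random sample of arms lightly, and run a selector on a random half of those that look low. Record only its output and its requests for additional blocks of data.
- **Step 2.** For an unevaluated arm $x$, count the halves that would have produced the same record with $x$ added. A high arm would have won, so few halves reproduce the record (Lemma 2).
- **Step 3.** A low arm is exchangeable with the sampled arms. A short record can reveal the membership of only a few arms, so most low arms leave its probability comparable (Lemma 3).
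- **Step 4.** The resulting certificates halve the active set in each round.

Appendix A gives the full proof.

## 6 Pareto Prompt Set Identification

A constrained problem has one relevant threshold per objective, while a Pareto front can pass through all levels of an objective. We therefore use tests of both signs at all levels.

**Theorem 2.** Under the evaluation model of Section 3, for any classes, let

$$H^\pm=\sum_{j=1}^m\bigl(b_j^++b_j^-+\varepsilon^{-2}\bigr).$$

There is an algorithm that uses at most $C\Lambda H^\pm/\varepsilon$ pulls and, with probability at least $1-\delta$, returns estimates with $\max_{x,j}|\hat\mu_j(x)-\mu_j(x)|\le3\varepsilon$ together with a $12\varepsilon$-correct Pareto set.

The set is exactly the Pareto set if every dominated prompt is exceeded by some prompt by more than $12\varepsilon$ in all objectives. With $m=1$, the theorem says that finding the best and worst arms of every pool suffices to learn the whole reward function. For particular classes, such as linear ones, direct methods avoid the factor $1/\varepsilon$. The next section shows that a general reduction cannot.

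## 7 Lower Bounds and the Dependence on the Number of Prompts

**Theorem 3.** Let $\varepsilon\le1/100$ and $n\ge3$, and let the coordinates of each pull be independent. In each case below there are classes with the stated selector budgets on which success with probability $2/3$ requires the stated number of pulls. Cases (b) and (d) hold for every $K\ge4$.

| | Target | Objectives | Selector budgets | Pulls required |
|---|---|---|---|---|
| (a) | $3\varepsilon$-correct prompt | any $m$ | $H^+=O(mn\varepsilon^{-2}\log n)$ | $\Omega(mn/\varepsilon^2)$ |
| (b) | $3\varepsilon$-correct prompt | $2$ | $b_1^+=b_2^+=0$ | $\Omega(\log K)$ |
| (c) | $12\varepsilon$-correct set | $2$ | $H^\pm=O(n\varepsilon^{-2}\log n)$ | $\Omega(n/\varepsilon^3)$ |
| (d) | $12\varepsilon$-correct set | $2$ | $H^+=O(\varepsilon^{-2})$ | $\Omega(K)$ |

Case (a) shows that the sum in Theorem 1 cannot be replaced by a maximum, although every pull reveals all objectives. Case (b) shows that some dependence on $K$ must remain. Cases (c) and (d) show that Theorem 2 needs both the factor $1/\varepsilon$ and the budgets $b_j^-$. In (d), the constrained problem has a budget polylogarithmic in $K$ and the Pareto problem needs a linear one.

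It remains to say which classes have cheap selectors.

**Definition 2 (Needle number).** Distinct arms $x_1,\dots,x_n$ form a *needle set* if there are $f_0,f_1,\dots,f_n\in\mathcal F$ such that, for all distinct $i,k\in[n]$,

$$f_i(x_i)>f_i(x_k)+\varepsilon\qquad\text{and}\qquad|f_i(x_k)-f_0(x_k)|\le n^{-1/2}.$$

The needle number $s(\mathcal F,\varepsilon)$ is the largest size of a needle set.

**Theorem 4.** For every class, with $s=s(\mathcal F,\varepsilon)$,

$$b^+(\mathcal F,\varepsilon)\le C\,(s^2+s/\varepsilon^2)\log^2(2K).$$

If $s\ge3$, then also $b^+(\mathcal F,\varepsilon)\ge s/18$.

**Corollary 2 (Dichotomy).** Fix $m$ and a class of $[0,1]$-valued functions on any feature space, used for every objective. Let $B_K(\varepsilon)$ be the largest value of $B_{\rm feas}(\varepsilon)$ over sets of at most $K$ prompts. Exactly one of the following holds.

1. For every $\varepsilon$, needle sets have bounded size, and $B_K(\varepsilon)$ is bounded by a polynomial in $\log K$.
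2. For some $\varepsilon$, needle sets have unbounded size, and $B_K(\varepsilon)\ge K/18$ for all $K\ge3$.

*Proof.* Combine (2) with Theorem 4. In the second case there are needle sets of every size, because a nonempty subset of a needle set is a needle set. ∎

## 8 Conclusion

Under the evaluation model studied here, a shared structure that makes single-objective selection cheap on every sub-pool also makes constrained selection cheap. Learning the Pareto set additionally needs selectors for the worst arm and, in the worst case, a factor $1/\varepsilon$.

The bounds are worst-case over instances and pools, and they assume that the classes contain the true means. Replay enumerates subsets of a sample, so it is not a practical algorithm. We leave open whether the same budgets are attainable in polynomial time from efficient selectors, and whether the quadratic gap in Theorem 4 is necessary.

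# Appendix

## A Best feasible prompt identification

### A.1 Algorithm design

First boost each selector by taking the plurality of 63 independent runs. It now uses at most $b_T$ pulls and misses a leader with probability at most $e^{-63/18}<1/32$. Write its internal randomness as a seed $\omega$, usable on any pool.

We describe one *trial* of a test $T=(j,+,u,\Delta)$ on $A$ and write $f=\mu_j$. For the sign $-$, reverse the comparisons of rewards with one another and with $u$, mark arms above $u+\Delta/2$, and use the minimizing selectors. The analysis is the same. Put

$$N=\min\Bigl\{|A|,\ \bigl\lceil10^6\,w(\mathcal T)\,\Delta^2\log_2(K+1)\bigr\rceil\Bigr\},\qquad n_0=\lceil8\Delta^{-2}\log(32K)\rceil,\qquad L=\lfloor(40\Delta)^{-2}\rfloor .$$

1. **Screen.** Draw a uniform $N$-element subset $W\subseteq A$. Pull each $y\in W$ $n_0$ times, and *mark* it if its empirical mean is below $u-\Delta/2$. Then pull it $L$ more times to form its *first block*, which is empty if $L=0$.

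2. **Run.** Draw a seed $\omega$ and a uniform subset $J\subseteq W$. Run the selector on the marked arms of $J$. When it asks for a sample of $y$, give it the next unread sample in the blocks of $y$. If none remains, first open a new block by pulling $y$ $L+1$ times. The *record* $\sigma$ is the ordered list of arms at which new blocks were opened, followed by the output. An empty pool has the empty record.

3. **Replay.** For $x\in W$, the trial *fires* at $x$ if $x$ is marked. For $x\in A\setminus W$, generate a synthetic first block of $L$ independent draws from $P_u$, and compute two counts:
   - $p_0$, the number of $J'\subseteq W$ for which the selector on the marked arms of $J'$ produces $\sigma$;
   - $p_1(x)$, the number of $J'\subseteq W$ for which the selector on the marked arms of $J'$ together with $x$ produces $\sigma$.

   Every replay uses the seed $\omega$ and reads the same blocks from their beginnings. The trial fires at $x$ if $p_1(x)\ge p_0/3$.

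Step 3 needs no pulls. A replay is stopped as soon as its sequence of block requests departs from $\sigma$, and until then all the data it needs are available.

Tests with the same scale share $W$ and the vector-valued pulls of Step 1. Each has its own marks, seed, subset $J$ and additional blocks. This sharing does not change the law of any one test's trial.

Replay performs $\lceil8\log(K|\mathcal T|/\delta)\rceil$ independent repetitions of these trials. It obtains $I_j(x)$ from $[0,1]$ by deleting $E_T$ for every test $T$ on objective $j$ that fired at $x$ in more than half of the repetitions.

### A.2 Analysis of one trial

For the analysis, give every arm of $A$ its screening samples and an independent infinite tape of samples in advance. Its blocks are consecutive segments of this tape. Every arm of $A$ then has a mark status. Given the tapes and $\omega$, the record is a deterministic function of the pool. We use three facts.

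**Screening.** By the sub-Gaussian tail bound,

$$\Pr(y\text{ is marked})\le\frac1{32K}\ \text{ if }f(y)\ge u,\qquad\Pr(y\text{ is unmarked})\le\frac1{32K}\ \text{ if }f(y)\le u-\Delta.\tag{3}$$

**Length of the record.** An arm that is read $n$ times opens $\lfloor n/(L+1)\rfloor$ new blocks. Step 2 therefore uses at most $b_T$ pulls. Every record has length at most

$$h:=\lfloor b_T/(L+1)\rfloor+1\le1600\,\Delta^2w_T.\tag{4}$$

**The synthetic block.** For $x\notin W$, the *ideal trial* uses the true first block of $x$ in place of the synthetic one. The observed record never opens a block at $x$, so $p_1(x)$ depends on the tape of $x$ only through its first block. That block is independent of all other inputs to the decision. If $|f(x)-u|\le5\Delta$, then (1) and Pinsker's inequality give

$$\bigl|\Pr(\text{the trial fires at }x)-\Pr(\text{the ideal trial fires at }x)\bigr|\le5\Delta\sqrt L\le\frac18,\tag{5}$$

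conditionally on any $W$ that does not contain $x$.

**Lemma 2 (Soundness).** If $f(x)\in E_T$, the trial fires at $x$ with probability at most $1/4$.

*Proof.* Condition on $W$. If $x\in W$, apply (3). Otherwise consider the ideal trial, and condition also on the marks, the tapes and the seed. Only $J$ remains random.

Let $\mathcal R$ be the set of records produced by subsets of $W$. For $\sigma\in\mathcal R$, write $p_0(\sigma)$ and $p_1(\sigma)$ for the two counts. The probability of firing is

$$2^{-N}\sum_{\sigma\in\mathcal R}p_0(\sigma)\,\mathbf 1\{p_1(\sigma)\ge p_0(\sigma)/3\}\le3\cdot2^{-N}\sum_{\sigma\in\mathcal R}p_1(\sigma).$$

No record in $\mathcal R$ has output $x$. The right side is thus at most three times the probability, over a uniform $J'\subseteq W$, that the selector fails to return $x$ on the marked arms of $J'$ together with $x$.

By (3), with probability at least $31/32$ every marked arm has $f(y)<u$. On this event $x$ leads each such pool, because $f(x)\ge u+\Delta\ge u+\varepsilon$. The tapes and the seed are independent of $W$, the marks and $J'$. Averaging over the tapes and the seed therefore bounds the selector's failure probability by $1/32$.

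The ideal trial fires with probability at most $1/32+3/32$. Adding (5) gives $1/4$. ∎

**Lemma 3 (Completeness).** There is a nonrandom set $A_T^\circ\subseteq A$ with $|A_T^\circ|\le|A|\,w_T/(4w(\mathcal T))$ and the following property. If $x\in A\setminus A_T^\circ$ and $f(x)\in G_T$, the trial fires at $x$ with probability at least $3/4$.

*Proof.* If $N=|A|$, take $A_T^\circ=\emptyset$ and apply (3). Assume now that $N<|A|$.

For $x\notin W$, define the *symmetric trial* to be the ideal trial, except that $x$ is added to the replayed pools only if it is marked. Let $\varphi(x)$ be the probability that the symmetric trial does not fire at $x$, given $x\notin W$. We bound the average of $\varphi$ over $A$.

Fix the marks, the tapes, the seed and a set $V\subseteq A$ of size $N+1$. Let $U$ be a uniform subset of $V$, and let $\Sigma$ be the record on the marked arms of $U$. Put

$$q_y=\Pr(y\in U\mid\Sigma),\qquad Z=\#\{y\in V:q_y<1/4\}.$$

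Write $\mathrm{Ent}$ for entropy in bits and $h_2$ for binary entropy. By (4), $\Sigma$ takes at most $(N+2)^h\le(K+1)^h$ values. Subadditivity of conditional entropy and $1-h_2(1/4)>1/6$ give

$$N+1-h\log_2(K+1)\le\mathrm{Ent}(U\mid\Sigma)\le\mathbb E\sum_{y\in V}h_2(q_y)\le N+1-\frac{\mathbb EZ}{6}.$$

Hence $\mathbb EZ\le6h\log_2(K+1)$.

Now take $V=W\cup\{x\}$. The subset $J$ has the law of $U$ given $x\notin U$. In the symmetric trial, $q_x=p_1(x)/(p_0+p_1(x))$ at the observed record. The trial therefore fails to fire exactly when $q_x<1/4$.

Let $x$ be uniform in $A$, and let $W$ be uniform among the $N$-subsets of $A\setminus\{x\}$. Then $V$ is a uniform $(N+1)$-subset of $A$, and $x$ is uniform in $V$. Since $\Pr(y\notin U)=1/2$,

$$\frac1{|A|}\sum_{x\in A}\varphi(x)=\mathbb E\Bigl[\frac1{N+1}\sum_{y\in V}\Pr\bigl(q_y<\tfrac14\mid y\notin U\bigr)\Bigr]\le\frac{12h\log_2(K+1)}{N+1}\le0.0192\,\frac{w_T}{w(\mathcal T)}.$$

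The outer expectation is over $V$, the marks, the tapes and the seed. The last step uses (4) and the choice of $N$.

Set $A_T^\circ=\{x:\varphi(x)>3/32\}$. Markov's inequality gives $|A_T^\circ|\le0.2048\,|A|\,w_T/w(\mathcal T)$.

Finally, let $x\notin A_T^\circ$ with $f(x)\in G_T$. Given $x\in W$, the trial fails to fire with probability at most $1/32$, by (3). Given $x\notin W$, the ideal and symmetric trials agree whenever $x$ is marked. By (3) and (5), the failure probability is then at most $3/32+1/32+1/8=1/4$. ∎

### A.3 Proof of Lemma 1

Take $A^\circ=\bigcup_TA_T^\circ$. Lemma 3 gives $|A^\circ|\le|A|/4$.

Consider a pair $(x,T)$ covered by Lemma 2 or Lemma 3. By Hoeffding's inequality, the majority over the repetitions is wrong with probability at most $\delta/(K|\mathcal T|)$. A union bound gives (a) and (b).

For the cost, every scale in use satisfies $w(\mathcal T)\Delta^2\ge1$. In one repetition, Step 1 therefore costs

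$$N(n_0+L)\le C\,w(\mathcal T)\log^2(2K)$$

pulls per scale. Step 2 costs at most $\sum_Tb_T\le w(\mathcal T)$ pulls in total. Multiplying by the numbers of scales and repetitions proves the bound. ∎

### A.4 Proof of Theorem 1

**The tests cover each threshold.** Let $a,c\in[0,1]$ with $a\le t-2\varepsilon$ and $c\ge t$. Choose a scale with

$$2\Delta\le\max\{t-a,\,c-t\}<4\Delta.$$

Put $u=t-\Delta$ if the maximum is $t-a$, and $u=t+\Delta$ otherwise. In both cases $u-a$ and $c-u$ lie in $[\Delta,5\Delta]$. Thus $u\in[0,1]$, and the test with sign $+$, center $u$ and scale $\Delta$ separates $(a,c)$.

By Lemma 1(b), an arm outside $A^\circ$ is consequently eliminated if $\mu_j(x)\le\tau_j-2\varepsilon$ for some objective with a threshold. Call an arm a *contender* if it has no such objective.

**The good event.** In a round with active set $A$, let

$$D=\{x\in A:\mu_j(x)>\tau_j-2\varepsilon\text{ for all }j\ge2\}.$$

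We require three events:

- All estimates of Step 1 are within $\varepsilon/2$ of their means.
- If $|D|\ge|A|/4$, some draw is among the $\lceil|A|/4\rceil$ arms of $D$ with the largest $\mu_1$, with ties broken in a fixed order.
- The conclusions of Lemma 1 hold.

Their conditional failure probabilities are at most $\delta/(4R)$, $(3/4)^{n_1}\le\delta/(4R)$ and $\delta/(2R)$. Lemma 1 applies because its tests are fixed before it takes its fresh samples. All the events hold in all rounds with probability at least $1-\delta$, and we assume this from now on.

**The active set halves.** All contenders lie in $D$. If $|D|<|A|/4$, there are fewer than $|A|/4$ of them.

Otherwise, let $y$ be the draw provided by the second event. It passes, so $v\ge\mu_1(y)-\varepsilon/2$. Every contender satisfies

$$\mu_1(x)>\tau_1-2\varepsilon=v+\varepsilon/2\ge\mu_1(y).$$

There are at most $\lceil|A|/4\rceil-1<|A|/4$ such arms in $D$.

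Every survivor is a contender or lies in $A^\circ$. Hence $|A_r|\le|A_{r-1}|/2$, and the active set is empty after at most $R$ rounds.

**The output is correct.** In particular, $x^\star$ is eliminated in some round. By Lemma 1(a), no constraint can eliminate it. So an incumbent exists in that round, and $\mu_1(x^\star)<v+5\varepsilon/2$.

The value $v$ never decreases. The final incumbent therefore satisfies $\mu_1(\hat x)\ge v-\varepsilon/2>\mu_1(x^\star)-3\varepsilon$. Since it passed, it also satisfies $\mu_j(\hat x)\ge\tau_j-3\varepsilon$ for all $j\ge2$.

**The budget.** In each round, $|\mathcal T|\le2m\ell$ and $w(\mathcal T)\le126\,\ell H^+$. By Lemma 1, all calls to Replay together cost

$$O\Bigl(H^+\ell^2\log^3(2K)\log\frac{mK}{\varepsilon\delta}\Bigr).$$

The sampling steps cost $O(\varepsilon^{-2}\log(2K)\log^2(mK/\delta))$. Both quantities are at most $C\Lambda H^+$. ∎

## B Pareto set identification

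**Proof of Theorem 2.** Let $\mathcal T$ contain all tests $(j,\pm,u,\Delta)$ with $u\in\Delta\mathbb Z\cap[0,1]$. There are at most $2/\Delta$ centers at scale $\Delta$. Summing over the scales gives $|\mathcal T|\le8m/\varepsilon$ and $w(\mathcal T)\le CH^\pm/\varepsilon$.

Suppose $a,c\in[0,1]$ and $|a-c|\ge3\varepsilon$. Choose a scale with $3\Delta\le|a-c|<6\Delta$. The points between $a$ and $c$ at distance at least $\Delta$ from both form a closed interval of length at least $\Delta$. This interval contains a multiple $u$ of $\Delta$, which is within $5\Delta$ of both $a$ and $c$. So a test with center $u$ and the appropriate sign separates $(a,c)$.

Start with $A=\mathcal X$. For at most $R=\lfloor\log_2K\rfloor+1$ rounds, run Replay on $A$ at level $\delta/R$. Remove each arm whose $m$ sets are all nonempty and of diameter at most $6\varepsilon$. For a removed arm, set

$$\hat\mu_j(x)=\tfrac12\bigl(\inf I_j(x)+\sup I_j(x)\bigr).$$

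With probability at least $1-\delta$, Lemma 1 holds in every round. Part (a) makes every estimate accurate to $3\varepsilon$. By (a), (b) and the preceding paragraph, every arm outside $A^\circ$ is removed. Thus no arm remains after $R$ rounds. The total cost is at most $C\Lambda H^\pm/\varepsilon$.

Return the arms $x$ for which no $y$ has $\hat\mu_j(y)>\hat\mu_j(x)+6\varepsilon$ for all $j$. Any such $y$ strictly dominates $x$, so every Pareto-optimal arm is returned. If some arm exceeds $x$ by more than $12\varepsilon$ in all objectives, it is such a $y$, and $x$ is not returned. ∎

## C Lower bounds and the needle number

### C.1 Proof of Theorem 3

We use a standard change of measure. Take a reference instance and $k$ alternatives indexed by distinct arms $x$. Suppose alternative $x$ changes one coordinate of arm $x$, by at most $\gamma$. For an algorithm with budget $B$, the chain rule and (1) bound the average KL divergence from the reference to the alternatives by $2\gamma^2B/k$. By Pinsker's and Jensen's inequalities, an average total variation distance of at least $1/3$ forces

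$$B\ge k/(9\gamma^2).\tag{6}$$

We also use that uniform sampling finds a leader among $k$ arms with $O(k\varepsilon^{-2}\log(2k))$ pulls.

**(a)** Split $mn$ arms into $m$ blocks of size $n$. The reference function for objective $j$ is $0$ on block $j$ and $4\varepsilon$ elsewhere. The class $\mathcal F_j$ contains this function and those obtained by raising one arm of block $j$ to $4\varepsilon$.

If a pool contains an arm outside block $j$, only that arm can lead it. Otherwise the pool has at most $n$ arms. Hence $b_j^+=O(n\varepsilon^{-2}\log n)$.

Set $\tau_j=4\varepsilon$ for $j\ge2$. In alternative $x$, raise the zero coordinate of $x$. Every other arm still has a zero coordinate, so $x$ is the only $3\varepsilon$-correct answer. Under the reference, the average probability of outputting $x$ is at most $1/(mn)\le1/3$. Now (6) gives $B\ge mn/(144\varepsilon^2)$.

**(b)** On $\mathcal X=[K]$, let $\mathcal F_1=\{\mathbf 1[x\ge i]:i\in[K]\}$ and $\mathcal F_2=\{\mathbf 1[x\le i]:i\in[K]\}$. A leader must be the last arm of its pool for $\mathcal F_1$ and the first for $\mathcal F_2$. No pulls are needed to find it.

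Set $\tau_2=1$ and use the same index $i$ in both objectives. Then $i$ is the only $3\varepsilon$-correct answer. Each pull contributes at most $4$ to the divergence between any two of these instances. Fano's inequality gives $4B\ge\frac23\log K-\log2$.

**(c)** Let $\gamma=13\varepsilon$ and $M=\lfloor1/\gamma\rfloor\ge7$. Use levels $k=0,\dots,M$ with $n$ arms each. In the reference instance, the arms of level $k$ have mean $(k\gamma,\,1-k\gamma)$. The class $\mathcal F_2$ contains only its reference function. The class $\mathcal F_1$ also contains the functions obtained by lowering one arm of a level $k\ge2$ by $2\gamma$.

A maximizer of a pool lies in one of the three highest levels present, and a minimizer in one of the three lowest. Thus $H^\pm=O(n\varepsilon^{-2}\log n)$.

Every arm is Pareto-optimal in the reference and must be returned. A lowered arm of level $k$ is exceeded by the arms of level $k-1$ by $\gamma>12\varepsilon$ in both objectives, so it must be omitted. By (6), $B\ge(M-1)n/(36\gamma^2)=\Omega(n/\varepsilon^3)$.

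**(d)** In the reference, one arm $z$ has mean $(1/4,1)$ and the other $K-1$ arms have mean $(1/2,0)$. The class $\mathcal F_2$ contains only its reference function. The class $\mathcal F_1$ also allows one arm other than $z$ to be lowered to zero.

A pool with at least four arms has a tie at the top of objective 1, so $H^+=O(\varepsilon^{-2})$. All arms are Pareto-optimal in the reference. A lowered arm is exceeded by $z$ by at least $1/4>12\varepsilon$ in both objectives. By (6), $B\ge4(K-1)/9$. ∎

### C.2 Proof of Theorem 4

**Lower bound.** Run a selector with budget $b$ on a needle set of size $s\ge3$. Let $\mathbb P_i$ be the law of the run under $f_i$, and let $N_i$ count the pulls of $x_i$. By (1),

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2\,\mathbb E_0N_i+2b/s.$$

The average over $i\in[s]$ is at most $4b/s$. The events that the output is $x_i$ show that the average total variation distance is at least $2/3-1/s\ge1/3$. Pinsker's and Jensen's inequalities give $1/3\le\sqrt{2b/s}$, so $b\ge s/18$.

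**Upper bound.** Let $f$ be the true function and put $\eta=1/(2\sqrt{s+1})$. Call $x\in V$ *exposed in $V$* if some $g\in\mathcal F$ satisfies

$$|g(y)-f(y)|\le2\eta\quad\text{and}\quad g(x)>g(y)+\varepsilon\qquad\text{for all }y\in V\setminus\{x\}.$$

At most $s$ arms are exposed in any set $V$. Otherwise, $s+1$ of them would form a needle set with $f_0=f$.

Given a pool $S$, start with $A=S$. Repeat the following while $|A|>2s$, for at most $\lceil\log_2(12K)\rceil$ rounds.

1. Draw a uniform subset $W\subseteq A$ of size $2s$. Estimate $f$ on $W$ using $Cs\log(2K)$ fresh pulls per arm.
2. Keep $x\in A$ if some $g\in\mathcal F$ is within $\eta$ of the estimates on $W\setminus\{x\}$ and has $g(x)>g(y)+\varepsilon$ for all $y\in W\setminus\{x\}$.

With probability at least $11/12$, all estimates in all rounds are within $\eta$ of $f$. When they are, the leader of $S$ survives, with witness $g=f$, and every survivor $x$ is exposed in $W\cup\{x\}$.

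At most $s$ arms of $W$ are exposed in $W$. For a uniform $x\in A\setminus W$, the set $W\cup\{x\}$ is uniform and $x$ is uniform within it. Such an $x$ is therefore exposed with probability at most $s/(2s+1)$. The expected number of arms $x\in A$ exposed in $W\cup\{x\}$ is thus at most

$$s+(|A|-2s)/2=|A|/2.$$

Let $Y_r$ be the size of the active set after round $r$ if that round is performed and all estimates so far are accurate. Let $Y_r=0$ otherwise. The preceding bound gives $\mathbb EY_r\le K2^{-r}$. So the probability that all estimates are accurate and more than $2s$ arms remain at the end is at most $1/12$.

If between one and $2s$ arms remain, estimate each with $C\varepsilon^{-2}\log(2K)$ pulls and return the empirical best. These estimates are all within $\varepsilon/2$ with probability at least $11/12$. In any other case, return an arbitrary arm of $S$.

The leader is returned with probability at least $3/4$. The budget is $O\bigl(s^2\log^2(2K)+s\varepsilon^{-2}\log(2K)\bigr)$. ∎
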